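# Polylogarithmic Regret in Multiscale Games on Arbitrary Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for learning in games are usually proved for players who move in lockstep and whose losses share one scale. We remove both restrictions for finite general-sum games with full-information feedback. We give a deterministic uncoupled learning rule, tuned with the player's own loss ranges and with bounds on the size of the game and on the horizon $T$. Suppose that all $n$ players use it, each with at most $K$ actions. Then the regret against an action of range $\sigma$ is at most $\sigma\sqrt n$ times a polynomial in $\ln K$, $\ln T$ and the logarithm of the ratio of the ranges. For losses in $[-1,1]$ the bound is $O(\sqrt n\ln K\ln^2T)$. An adversary may decide who updates when, with no bound on relative speeds, and may multiply each player's losses by unannounced factors in $[0,1]$. A variant bounds swap regret at a polynomial cost in $K$. In the same model, optimistic Hedge with any fixed learning rate can have regret $\Omega(T^{1/4})$. Our rule does not guess the next loss. It uses hysteresis to bound the quadratic variation of play along all subsequences at once.

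## 1 Introduction

Online learners who play a game against each other can have far less regret than the $\sqrt T$ that an adversary can force. Pérez-Ortiz and Koolen [2022, Appendix A] ask whether this speedup can be had at the scale of the relevant actions rather than at the largest scale in the game. They conjecture that it can, for their algorithm MUSCADA in two-player zero-sum games.

We study this question in general-sum games, and we let the scales vary in time as well. A player who revises her strategy once a year accumulates much larger losses per revision than one who revises every second. We show that each player can have a fast rate governed by her own clock and by the range of the action she compares with.

Section 2 presents the algorithm and its guarantee for a single learner. Section 3 derives the results on games, Section 4 proves the lower bound, and Section 5 discusses limitations. The appendices contain the analysis of the algorithm.

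### 1.1 Multiscale games with private clocks

There are $n$ players, each with at most $K\ge2$ actions. The loss of player $i$ for action $k$ lies in $[-\sigma_{i,k},\sigma_{i,k}]$, whatever the others do. She knows her ranges $\sigma_{i,k}>0$. Let $\kappa\ge1$ bound the ratio of any two ranges of the same player.

Play consists of finitely many *steps*. In step $t$, player $i$ holds a mixed strategy $x_{i,t}$. The vector $\ell_{i,t}$ lists the expected losses of her actions against the current strategies of the others. She is charged $a_{i,t}\langle x_{i,t},\ell_{i,t}\rangle$, where $a_{i,t}\ge0$ is her *stake*.

For each player separately, the steps are cut into consecutive *rounds*. Her strategy is fixed during a round. When the round ends, she observes the sum of $a_{i,t}\ell_{i,t}$ over the round, and nothing else.

The stakes and rounds form the *schedule*, which an adaptive adversary may choose. A schedule has *horizon* $T\ge2$ if each player's stakes sum to at most $1$ in each of her rounds and to at most $T$ overall. There are three main examples.

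- **Synchronous play.** Every step is a round and all stakes are $1$.
- **Arbitrary activations.** Stakes lie in $\{0,1\}$, and a player's round ends whenever her stake is $1$. Inactive players keep their strategies.
- **Reaction times.** Every step counts equally, and player $i$ revises at arbitrary moments at most $h_i$ steps apart. Here $a_{i,t}=1/h_i$.

### 1.2 The measure of performance: regret per action

The regret of player $i$ against action $k$, and her swap regret for a map $\phi$ from actions to actions, are

$$R_{i,k}=\sum_ta_{i,t}\big(\langle x_{i,t},\ell_{i,t}\rangle-\ell_{i,t,k}\big),\qquad R_{i,\phi}=\sum_ta_{i,t}\sum_kx_{i,t,k}\big(\ell_{i,t,k}-\ell_{i,t,\phi(k)}\big).$$

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

### 1.3 Main results

We call our algorithm HYSSOP. Each player tunes it with her own ranges and with $n,K,\kappa,T$.

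**Theorem 1.1.** *Let $G=1+\lceil\log_2\kappa\rceil$. If all players run* HYSSOP *as tuned in Section 3.1, then for every schedule of horizon $T$, every player $i$ and every action $k$,*

$$R_{i,k}\le\sigma_{i,k}\,\Gamma,\qquad\text{where}\quad\Gamma=C\sqrt n\;G^{5/2}\ln K\,\ln T\,\ln(\kappa T).$$

For a common range, $\Gamma=O(\sqrt n\ln K\ln^2T)$.

With reaction times $h_i$ and $T$ steps, the time average of joint play is an approximate coarse correlated equilibrium. Player $i$ gains at most $h_i\sigma_{i,k}\Gamma/T$ by deviating to $k$. The reaction times of the other players do not appear.

**Theorem 1.2.** *If all players run the variant in Section 3.2, then for every schedule of horizon $T$, every player $i$ and every map $\phi$,*

$$R_{i,\phi}\le C\sqrt n\,K^{7/2}\ln K\,\ln T\,\ln(\kappa T)\sum_k\sigma_{i,\phi(k)}.$$

This gives the corresponding statement for correlated equilibria. The standard optimistic algorithm has no such guarantee.

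**Proposition 1.3.** *For all large $T$ and every fixed learning rate, there is a three-player game with two actions each and losses in $[-1,1]$, and a schedule of activations with $T$ steps, such that some player has regret $\Omega(T^{1/4})$ when all run optimistic Hedge.*

### 1.4 What replaces optimism?

The analysis of optimistic learners bounds $\sum_t\|x_t-x_{t-1}\|^2$. This sum can be small while play completes many slow cycles, and a slower player experiences these cycles as unpredictable jumps. We therefore need to bound

$$Q(x)=\max_{j,\ t_0<\dots<t_j}\ \sum_{m=1}^jd(x_{t_{m-1}},x_{t_m})^2,\tag{1}$$

the quadratic variation along the worst subsequence, for a suitable metric $d$. This quantity does not increase when a sequence is slowed down or subsampled.

We construct a learner whose output satisfies $Q(x)\le\text{polylog}+\gamma\,Q(\ell)$ for a small $\gamma$ of our choice. In a game, the variation of the losses is bounded by that of the strategies, so these inequalities can be solved simultaneously.

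### 1.5 Related work

Multiscale regret bounds against an adversary were obtained by Foster et al. [2017], Bubeck et al. [2019], Chen et al. [2021] and Pérez-Ortiz and Koolen [2022]. Tsuchiya et al. [2026] obtain fast rates in games without knowing the largest scale, with bounds proportional to that scale.

Rakhlin and Sridharan [2013] and Syrgkanis et al. [2015] established fast rates through optimism. Daskalakis et al. [2021] proved regret $O(n\ln K\ln^4T)$ in general-sum games. This was improved by Farina et al. [2022] and Soleymani et al. [2025], and horizon-free bounds are now available [Soleymani and Piliouras, 2026]. Anagnostides et al. [2022] obtain logarithmic swap regret. These results concern synchronous play, where the best of them have a better dependence on $T$ than ours. Esposito et al. [2026] study the different problem of delayed feedback. We know of no earlier polylogarithmic regret bound in general-sum games that allows unbounded relative speeds, or that scales with the range of each action.

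Several ingredients are borrowed:

- Slowing down a learner whose regret is negative is the idea of Farina et al. [2022] and Soleymani et al. [2025].
- We claim no novelty for measuring movement in Hellinger distance; compare Soleymani and Piliouras [2026].
- The view of regret as stored energy appears in Cheung and Piliouras [2021].
- Our registers are the stop operators of the Prandtl–Ishlinskii model of hysteresis [Brokate and Sprekels, 1996].
- Mixing trading strategies over dyadic amplitudes to control variation appears in Vovk [2011].

## 2 The HYSSOP Algorithm

Consider one learner with at most $K$ actions. In round $t$ she plays $x_t$ and then observes $a_t\ell_t$, where $a_t\in[0,1]$, $|\ell_{t,k}|\le\sigma_k$ and $\sum_ta_t\le T$. Her regret is $R_k=\sum_ta_t(\langle x_t,\ell_t\rangle-\ell_{t,k})$.

The actions are partitioned into at most $G$ *classes*, on each of which $\sigma_k$ is constant. We assume $\sigma_{\max}/\sigma_{\min}\le2\kappa$, which leaves room for rounding the ranges.

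> **Parameters.** A gain $\gamma\in(0,1]$ and a small absolute constant $c>0$. Set
> $$\alpha=1+\ln K,\qquad L=\lceil\log_2T\rceil,\qquad\theta_l=2^{-l},\qquad\eta=\frac{c\sqrt\gamma}{\alpha LG^{3/2}}.$$
>
> **State.** Each action $k$ has a reserve $W_k$, initially $\sigma_k/\eta$, and registers $z_{k,1},\dots,z_{k,L}$, initially $0$. For $k$ in class $g$, write
> $$v_k=\alpha\ln\frac{\sigma_k}{\eta W_k},\qquad u_k=\frac1L\sum_lz_{k,l},\qquad\psi_k=\frac1{2L}\sum_lz_{k,l}^2,$$
> $$\Phi_g=\ln\Big(\frac1{|g|}\sum_{j\in g}\mathrm e^{v_j+\psi_j}\Big),\qquad\mu_k=\frac{\mathrm e^{v_k+\psi_k-\Phi_g}}{|g|}.$$
>
> **In each round:**
> 1. Play $x_k\propto y_k:=\mu_k(1+u_k)/W_k$.
> 2. Observe $a\ell$, and subtract $r_k=a(\langle x,\ell\rangle-\ell_k)$ from each $W_k$. Let $\delta_k$ be the resulting change in $v_k$.
> 3. Replace each $z_{k,l}$ by the point of $[-\theta_l,\theta_l]$ nearest to $z_{k,l}+\delta_k$.
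> 4. *Reset* every class with $\Phi_g\ge\alpha$, by returning its reserves and registers to their initial values.

*Figure 1: HYSSOP. A round takes $O(K\ln T)$ operations.*

The registers tilt play towards actions whose regret has recently risen. The learner therefore profits from slow oscillations of any amplitude between about $1/T$ and $1$. Profit increases the reserves, and larger reserves make the learner move less. Since the reserves grow at most linearly in $T$, the total amount of oscillation is limited.

We use (1) with three metrics:

- $Q(\ell)$ uses the norm $\|\ell\|_\sigma=\max_k|\ell_k|/\sigma_k$.
- $Q(x)$ uses the Hellinger distance $d_{\mathrm H}(x,x')=\|\sqrt x-\sqrt{x'}\|_2$.
- $Q_\infty(x)$ uses $d_\infty(x,x')=\min\{1,\max_k|\ln(x'_k/x_k)|\}$.

**Theorem 2.1.** *Let $B=G\ln K\ln T\ln(\kappa T)$. For a sufficiently small absolute constant $c$, and for all sequences of stakes and losses as above,* HYSSOP *satisfies*

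$$Q(x)\le CB+\gamma\,Q(\ell),\tag{2}$$

$$R_k\le C\sigma_k\,G^{3/2}\gamma^{-1/2}\big(B+\gamma\,Q(\ell)\big).\tag{3}$$

*If every class is a single action, then (2) also holds for $Q_\infty(x)$.*

The proof is in Appendix A. The stakes do not enter $Q(\ell)$, so they may fluctuate arbitrarily.

## 3 Learning in Games

### 3.1 External regret, proof of Theorem 1.1

Each player rounds her ranges up to her smallest range times a power of two. This gives at most $G$ classes and at most doubles each range. She runs HYSSOP on her own rounds with $\gamma=1/(8n)$.

*Proof of Theorem 1.1.* In a round, player $i$ observes $a\bar\ell_i$. Here $a\le1$ is the stake of the round and $\bar\ell_i$ is the stake-weighted average of its vectors $\ell_{i,t}$. If $a=0$, take any one of these vectors. Thus $\bar\ell_i$ is the expectation of $\ell_{i,t}$ at a random step of the round. Different rounds are ordered in time, so Jensen's inequality gives $Q(\bar\ell_i)\le Q(\ell_i)$. The value of $Q(x_i)$ is the same over steps as over rounds.

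For any two distributions, $\|P-P'\|_1\le2d_{\mathrm H}(P,P')$, and $d_{\mathrm H}^2$ is subadditive over product distributions. Hence

$$\|\ell_{i,t}-\ell_{i,s}\|_{\sigma_i}^2\le4\sum_{j\ne i}d_{\mathrm H}(x_{j,t},x_{j,s})^2.$$

With $V=\sum_jQ(x_j)$, which is finite, this gives

$$Q(\bar\ell_i)\le4V.\tag{4}$$

Summing (2) over the players yields $V\le CnB+4n\gamma V=CnB+V/2$. So $V\le CnB$, and $\gamma Q(\bar\ell_i)\le CB$ for every $i$. Now (3) gives $R_{i,k}\le C\sigma_{i,k}\sqrt n\,G^{3/2}B$. ∎

By (2), the proof also shows that $Q(x_i)\le CB$. So each player's strategy moves by Hellinger distance $\varepsilon$ in at most $CB/\varepsilon^2$ disjoint time intervals.

### 3.2 Swap regret, proof of Theorem 1.2

We use the reduction of Blum and Mansour [2007]. For each action $j$, the player runs a copy of HYSSOP with singleton classes, $G=K$ and $\gamma=1/(64nK^2)$. The outputs $x^{(j)}$ are the rows of a positive stochastic matrix, and she plays its stationary distribution $x$. Copy $j$ receives her observed loss vector multiplied by $x_j$.

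*Proof of Theorem 1.2.* We regard the factor $x_j$ as part of the stake of copy $j$. Theorem 2.1 then applies to every copy with the same loss sequence $\bar\ell_i$. By stationarity, $R_{i,\phi}$ is the sum over $j$ of the regret of copy $j$ against $\phi(j)$.

As in Chen and Peng [2020], we use the Markov chain tree theorem [Anantharam and Tsoucas, 1989]. It states that $x_k$ is proportional to the sum, over spanning trees directed towards $k$, of the product of the transition probabilities on the tree. Each product contains at most one entry from each row. For any two rounds, it follows that

$$d_\infty(x,x')\le2\sum_jd_\infty\big(x^{(j)},x'^{(j)}\big).$$

Also $d_{\mathrm H}^2\le2d_\infty^2$, by Lemma B.2(i). Cauchy–Schwarz, Theorem 2.1 and (4) now give

$$Q(x_i)\le8K\sum_jQ_\infty\big(x_i^{(j)}\big)\le8K^2(CB+4\gamma V).$$

Summing over the players yields $V\le CnK^2B+V/2$, so again $\gamma Q(\bar\ell_i)\le CB$. By (3), each copy has regret at most $C\sigma_{i,k}\sqrt n\,K^{5/2}B$ against $k$, where $B=K\ln K\ln T\ln(\kappa T)$. Sum over the copies. ∎

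### 3.3 Saddle points at the relevant scale

Consider a zero-sum game with matrix $A$, saddle point $(p_*,q_*)$ and value $v_*$. Let $\sigma_{\rm real}$ be the largest range in the supports of $p_*$ and $q_*$. After $T$ synchronous steps, let $\bar p$ and $\bar q$ be the average strategies and $\bar v$ the average payoff. Theorem 1.1 gives, for all rows $i$ and columns $j$,

$$\bar v-e_i^\top A\bar q\le\sigma_i^{\rm row}\,\Gamma/T,\qquad\bar p^\top Ae_j-\bar v\le\sigma_j^{\rm col}\,\Gamma/T.$$

Averaging these under $p_*$ and $q_*$ shows that $|\bar v-v_*|\le\sigma_{\rm real}\Gamma/T$.

Adding them shows that the duality gap of $(\bar p,\bar q)$ is at most $2\sigma_{\rm real}\Gamma/T$ whenever both averages have a best response of range at most $\sigma_{\rm real}$. This is the regime considered by Pérez-Ortiz and Koolen [2022, Section A.4].

### 3.4 Unknown horizons and deviating opponents

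A player who does not know $T$ can restart whenever her own number of rounds doubles. The values of $Q(\ell)$ over the resulting epochs sum to at most its overall value, and each restart adds at most $2$ to $Q(x)$. So (2), (3) and Theorem 1.1 hold with $B$ and $\Gamma$ multiplied by $O(\ln T)$, where $T$ is now the largest number of rounds of any player.

Appendix A.5 shows that $R_k\le(N+1)\sigma_k/\eta$ after $N$ resets, against any opponents. It also shows that $N\le CG\ln(\kappa T)$ in the setting of Theorem 1.1. A player who exceeds this count can switch to an adversarial multiscale algorithm. Her regret is then at most $C\sigma_k\Gamma$ plus the regret of that algorithm.

## 4 What Does a Slow Player See?

Fix a deterministic run of a game, and let $\pi_t$ be the probability that a given player puts on a given action in step $t$. For $\pi_*\in[0,1]$, add a *spectator*. This is a player who affects nobody else and whose two actions have expected losses $\pm(\pi_t-\pi_*)$.

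**Lemma 4.1.** *Suppose that each of $m$ disjoint time intervals contains a step with $\pi_t\ge\pi_*+\varepsilon$ and a step with $\pi_t\le\pi_*-\varepsilon$. For every deterministic learning rule of the spectator, some choice of $m$ activations gives her regret at least $\varepsilon\sqrt{m/8}$.*

*Proof.* In interval $j$, activate her at one of the two steps at random, independently of the other intervals. Choose the probabilities so that $X_j=\pi_t-\pi_*$ has mean zero. Her expected loss is zero, while her best action has loss $-|\sum_jX_j|$. Symmetrization and Khintchine's inequality give

$$\mathbf E\Big|\sum_jX_j\Big|\ge\frac1{\sqrt8}\,\mathbf E\Big(\sum_jX_j^2\Big)^{1/2}\ge\varepsilon\sqrt{m/8}.\qquad∎$$

*Proof of Proposition 1.3.* Let $\nu$ be the learning rate, and let $\zeta=b/\sqrt T$ for a small absolute constant $b$. If $\nu<\zeta$, a player with constant losses $(0,1)$ keeps constant weight on the worse action for $\Omega(\sqrt T)$ rounds, which proves the claim. So assume $\nu\ge\zeta$.

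Players 1 and 2 are always active. Let $I$ and $I'$ indicate that they choose their first actions, which they do with probabilities $\pi$ and $\pi'$. Player 1 loses $(\zeta/\nu)(I-\frac13)(I'-\frac13)$, and player 2 gains this amount.

Their log-odds $(\lambda,\lambda')$ start at $(0,0)$ and change by $O(\zeta)$ per step. After the first step, the optimistic correction is therefore $O(\zeta^2)$, and

$$\lambda_{t+1}=\lambda_t-\zeta(\pi'_t-\tfrac13)+O(\zeta^2),\qquad\lambda'_{t+1}=\lambda'_t+\zeta(\pi_t-\tfrac13)+O(\zeta^2).$$

This is a first-order discretization of the Hamiltonian flow of $J(\lambda)+J(\lambda')$, where $J(\lambda)=\ln(1+\mathrm e^\lambda)-\lambda/3$. The Hamiltonian is strictly convex and coercive, and its minimum is at $\pi=\pi'=\frac13$. So the origin lies on a periodic orbit, of period $P$ say, along which $\pi$ takes values on both sides of $\frac13$.

The Hamiltonian has bounded first and second derivatives, so over $T$ steps it changes by $O(\zeta+T\zeta^2)=O(\zeta+b^2)$. For small $b$ and large $T$, the iterates thus stay in any prescribed neighborhood of the orbit. By Grönwall's inequality, they closely follow one full revolution in every window of $\lceil P/\zeta\rceil+1$ steps.

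Let player 3 be the spectator. Lemma 4.1 applies with $\pi_*=\frac13$, an absolute constant $\varepsilon$, and $m=\Omega(\zeta T)=\Omega(\sqrt T)$. ∎

## 5 Discussion

Our results need full-information feedback and known ranges, and they retain a polylogarithmic dependence on $\kappa$. We do not settle Conjecture A.4 of Pérez-Ortiz and Koolen [2022], which concerns MUSCADA itself and has no $\ln T$ factors.

**Open problem.** Can the dependence on $T$ be removed, as it can in synchronous play? Suppose that deterministic players had bounded regret in a game, and that every spectator also had bounded regret over all activation schedules. By Lemma 4.1, no coordinate of play could cross an interval infinitely often. Play would then converge, and the limit of convergent no-regret play is a Nash equilibrium. A horizon-free version of Theorem 1.1 would therefore require dynamics that converge to Nash equilibria in all finite games.

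## References

- I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo and T. Sandholm. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. *NeurIPS*, 2022.
- V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 1989.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- M. Brokate and J. Sprekels. *Hysteresis and Phase Transitions*. Springer, 1996.
- S. Bubeck, N. Devanur, Z. Huang and R. Niazadeh. Multi-scale online learning: theory and applications to online auctions and pricing. *JMLR*, 2019.
- L. Chen, H. Luo and C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. *COLT*, 2021.
- X. Chen and B. Peng. Hedging in games: faster convergence of external and swap regrets. *NeurIPS*, 2020.
- Y. K. Cheung and G. Piliouras. Online optimization in games via control theory: connecting regret, passivity and Poincaré recurrence. *ICML*, 2021.
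- C. Daskalakis, M. Fishelson and N. Golowich. Near-optimal no-regret learning in general games. *NeurIPS*, 2021.
- E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko and M. Zhang. Optimal learning in games with arbitrary delays: best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.
- G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer and T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. *NeurIPS*, 2022.
- D. Foster, S. Kale, M. Mohri and K. Sridharan. Parameter-free online learning via model selection. *NeurIPS*, 2017.
- M. F. Pérez-Ortiz and W. M. Koolen. Luckiness in multiscale online learning. *NeurIPS*, 2022.
- A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- A. Soleymani and G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.
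- A. Soleymani, G. Piliouras and G. Farina. Faster rates for no-regret learning in general games via cautious optimism. *STOC*, 2025.
- V. Syrgkanis, A. Agarwal, H. Luo and R. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.
- T. Tsuchiya, H. Luo and S. Ito. Scale-invariant fast convergence in games. arXiv:2602.11857, 2026.
- V. Vovk. Rough paths in idealized financial markets. *Lithuanian Mathematical Journal*, 2011.

## A Algorithm Analysis

We assume that $c$ is below an absolute threshold. The constants $C$ do not depend on $c$ until we fix it in Section A.5.

A subscript $t$ on a state variable refers to the start of round $t$. We always have $|u_k|\le\frac12$ and $0\le\psi_k\le\frac18$, and $\mu$ sums to one on each class. Put

$$\beta=\alpha G\eta=\frac{c\sqrt\gamma}{L\sqrt G}.$$

The *slip* $\xi_{t,k,l}$ is $z_{t,k,l}+\delta_{t,k}$ minus its projection in step 3 of Figure 1. Let $N_t$ be the number of resets in round $t$, and define

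$$N=\sum_tN_t,\qquad D=\sum_{t,k}\mu_{t,k}\sum_l\theta_l|\xi_{t,k,l}|,\qquad E=\sum_{t,k}\mu_{t,k}\delta_{t,k}^2.$$

### A.1 The reserves change slowly

**Lemma A.1.** *The reserves stay positive. In every round, for all actions $j$ and $k$,*

$$x_k\le3\mathrm e\,\mu_k,\qquad\frac{\sigma_jx_j}{W_k}\le3\mathrm e^3\eta\,\mu_j,\qquad\frac{\langle x,\sigma\rangle+\sigma_k}{W_k}\le68G\eta,\tag{5}$$

$$|\delta_k|\le2\alpha\frac{|r_k|}{W_k}\le136\,\beta a\le\frac a2.\tag{6}$$

*Proof.* Suppose the reserves are positive at the start of the round, and let $g$ be the class of $k$. Step 4 ensures $\Phi_g<\alpha$. Hence $v_k\le\Phi_g+\ln K\le2\alpha$, and

$$\sigma_k/W_k=\eta\,\mathrm e^{v_k/\alpha}\le\mathrm e^2\eta.$$

For $j\in g$ we have $v_j=\Phi_g+\ln(|g|\mu_j)-\psi_j$. Since relative entropy is nonnegative,

$$\sum_{j\in g}\mu_jv_j\ge\Phi_g-\tfrac18\ge v_k-\alpha.$$

The range is constant on $g$, so Jensen's inequality gives

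$$\sum_jy_j\ge\frac{\eta}{2\sigma_k}\sum_{j\in g}\mu_j\mathrm e^{v_j/\alpha}\ge\frac1{2\mathrm eW_k}.$$

Therefore $x_j\le3\mathrm e\,\mu_jW_k/W_j$ for every action $j$. Taking $j=k$ gives the first bound in (5). Using $\sigma_j/W_j\le\mathrm e^2\eta$ gives the second, and summing over $j$ gives the third.

It follows that $|r_k|/W_k\le68G\eta a\le\frac12$. So the reserves remain positive, and (6) follows from $\delta_k=-\alpha\ln(1-r_k/W_k)$. ∎

### A.2 The potential pays for slips and resets

**Lemma A.2.** $D+\alpha LN\le CB+5LE$.

*Proof.* Fix a round, and let $\Delta_k$ be the change in $v_k+\psi_k$ before step 4. Lemma B.1 gives $|\Delta_k|\le\frac32|\delta_k|\le1$ and

$$\Delta_k\le(1+u_k)\delta_k+\tfrac12\delta_k^2-\frac1L\sum_l\theta_l|\xi_{k,l}|.$$

We use $\mathrm e^z\le1+z+z^2$, valid for $|z|\le1$, twice. First, the change in $\Phi_g$ before step 4 satisfies

$$\Delta\Phi_g=\ln\sum_{k\in g}\mu_k\mathrm e^{\Delta_k}\le\sum_{k\in g}\mu_k(\Delta_k+\Delta_k^2).$$

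Second, $r_k/W_k=1-\mathrm e^{-\delta_k/\alpha}$ implies $\delta_k\le\alpha r_k/W_k+\delta_k^2$.

Because $x\propto y$, the first-order term vanishes:

$$\sum_k\mu_k(1+u_k)\frac{r_k}{W_k}=\langle y,r\rangle=0.$$

The coefficients of $\mu_k\delta_k^2$ add up to at most $\frac32+\frac12+\frac94\le5$. Thus

$$\sum_g\Delta\Phi_g+\frac1L\sum_k\mu_k\sum_l\theta_l|\xi_{k,l}|\le5\sum_k\mu_k\delta_k^2.$$

Now sum over the rounds. Each $\Phi_g$ starts at $0$ and drops by at least $\alpha$ at each reset. Since $W_k\le\sigma_k/\eta+2\sigma_{\max}T$, we always have

$$\Phi_g\ge-\alpha\ln(1+4\eta\kappa T)\ge-2\alpha\ln(\kappa T).$$

Hence $D/L+\alpha N\le2\alpha G\ln(\kappa T)+5E$. Multiply by $L$. ∎

### A.3 Movement forces slips

Define the *friction* of an action in a round, and of an interval of rounds, by

$$f_{\tau,k}=\sum_l\theta_l|\xi_{\tau,k,l}|+\theta_L|\delta_{\tau,k}|,\qquad F[s,t)=\sum_{s\le\tau<t}\Big(N_\tau+\sum_k\mu_{\tau,k}f_{\tau,k}\Big).$$

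Let $F$ be the friction of the whole run. By (6) and $\theta_LT\le1$,

$$F\le D+N+G.\tag{7}$$

For an interval $[s,t]$, let $o_k=\max_{s\le\tau,\tau'\le t}|v_{\tau,k}-v_{\tau',k}|$, and let

$$M(s,t)=\sum_k(\mu_{s,k}+\mu_{t,k})\min\{1,o_k^2\}.$$

**Lemma A.3.** *There is an absolute constant $c_0\in(0,1)$, independent of $c$, such that $F[s,t)\le c_0$ implies*

$$M(s,t)\le CF[s,t),\tag{8}$$

$$|\ln(x_{t,k}/x_{s,k})|\le5o_k+C\sqrt{F[s,t)}\quad\text{for all }k.\tag{9}$$

*Proof.* Since $c_0<1$, the interval contains no reset. We first prove (8) under the additional assumption

$$|\Phi_{\tau,g}-\Phi_{s,g}|\le2\quad\text{for all }g\text{ and all }\tau\in[s,t].\tag{10}$$

Fix an action $k$ and an endpoint $b\in\{s,t\}$. Move from $b$ into the interval until $v_k$ first differs from $v_{b,k}$ by at least $\frac12\min\{1,o_k\}$. This happens by the definition of $o_k$.

On this stretch, (6) gives $|v_{\tau,k}-v_{b,k}|\le1$. Together with (10), this yields $\mu_{\tau,k}\ge\mathrm e^{-6}\mu_{b,k}$. By Lemma B.1(iii), the values $f_{\tau,k}$ on the stretch sum to at least $\min\{1,o_k^2\}/64$. Summing over $k$ and both endpoints gives $M(s,t)\le128\mathrm e^6F[s,t)$, which is (8).

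Write $M=M(s,t)$. By Lemma B.1(ii), $v_k+\psi_k$ changes by at most $\frac32o_k$ between $s$ and $t$. Apply Lemma B.2(ii) to $(\mathrm e^{v_k+\psi_k})_{k\in g}$, followed by Cauchy–Schwarz. For $c_0$ small enough, we obtain

$$|\Phi_{t,g}-\Phi_{s,g}|\le3\sqrt{2M}\le5\sqrt M\le1.\tag{11}$$

We now remove assumption (10) by induction on $t$, starting from $t=s$. If (11) holds at all earlier right endpoints, then (10) holds on $[s,t]$, because one round changes $\Phi_g$ by at most $1$. So (8) and (11) hold at $t$.

It remains to prove (9). Up to an additive constant,

$$\ln y_k=(1+1/\alpha)v_k+\psi_k+\ln(1+u_k)-\Phi_g.$$

By Lemma B.1(ii) and (11), this changes by at most $5o_k+5\sqrt M$. By Cauchy–Schwarz and the first bound in (5),

$$\sum_k(x_{s,k}+x_{t,k})\min\{1,5o_k+5\sqrt M\}\le C\sqrt M.$$

The right side is at most $\frac12$ for small $c_0$. Lemma B.2(ii) then shows that $\ln\sum_ky_k$ changes by at most $C\sqrt M$. With (8), this gives (9). ∎

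**Corollary A.4.** *We have $Q(x)\le CF$. If all classes are singletons, then also $Q_\infty(x)\le CF$.*

*Proof.* Friction is additive over intervals, so it suffices to bound the squared distance between $x_s$ and $x_t$ by $CF[s,t)$. If $F[s,t)>c_0$, this holds because both metrics are bounded. Otherwise Lemma B.2(i), (9), (5) and (8) give

$$d_{\mathrm H}(x_s,x_t)^2\le C\sum_k(x_{s,k}+x_{t,k})\min\{1,o_k^2\}+CF[s,t)\le CF[s,t).$$

For singleton classes, $\mu_k=1$. Then (8) gives $\min\{1,o_k^2\}\le CF[s,t)$ for each $k$, and (9) gives the bound for $d_\infty$. ∎

### A.4 The second-order term is small

The next lemma does the work that optimism does in other analyses. Large increments of $v_k$ either add up over a block of rounds, which causes friction, or they cancel, which requires the losses or the strategy to vary.

**Lemma A.5.** $LE\le C\sqrt c\,\big(1+F+\gamma\,Q(\ell)\big)$.

*Proof.* Let $H=L/\sqrt c$. Cut the rounds into consecutive blocks, closing a block as soon as its total stake reaches $H$. Complete blocks have stake in $[H,2H]$, and at most one block is incomplete.

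By (6), any block contributes at most $CHG\beta^2$ to $E$. We use this bound for the incomplete block and for the blocks of friction greater than $c_0$. Their total contribution is at most $CHG\beta^2(1+F)$.

Consider any other block $[s,t)$, and write

$$F'=F[s,t),\qquad q=\max_{s\le\tau,\tau'<t}\|\ell_\tau-\ell_{\tau'}\|_\sigma^2.$$

The block has no reset, and $o_k\le272\beta H\le272\sqrt c\le1$. So each of $W_k$, $\mu_k$ and $x_k$ varies by at most an absolute constant factor on $[s,t]$.

Put $\rho_{\tau,k}=\langle x_\tau,\ell_\tau\rangle-\ell_{\tau,k}$. For $\tau,\tau'$ in the block,

$$|\rho_{\tau,k}-\rho_{\tau',k}|\le\big(\langle x_\tau,\sigma\rangle+\sigma_k\big)\sqrt q+\sum_j\sigma_j|x_{\tau,j}-x_{\tau',j}|.$$

Divide by $W_{s,k}$, and use (5) together with (9) on the interval between $\tau$ and $\tau'$. This gives

$$\frac{|\rho_{\tau,k}-\rho_{\tau',k}|}{W_{s,k}}\le CG\eta\sqrt q+C\eta\sum_j\mu_{s,j}\big(o_j+\sqrt{F'}\big)\le CG\eta\sqrt{q+F'}.\tag{12}$$

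The last step uses Cauchy–Schwarz, $\sum_j\mu_{s,j}\le G$ and (8).

Let $\bar\rho_k$ be the stake-weighted average of $\rho_{\tau,k}$ over the block. Since $\sum_\tau a_\tau\rho_{\tau,k}=W_{s,k}-W_{t,k}$,

$$\frac{|\bar\rho_k|}{W_{s,k}}\le\frac{\mathrm e^{o_k/\alpha}-1}{H}\le\frac{2o_k}{\alpha H}.\tag{13}$$

Combining (6), (12) and (13), we find

$$|\delta_{\tau,k}|\le Ca_\tau\Big(\frac{o_k}H+\beta\sqrt{q+F'}\Big).$$

We have $\sum_\tau a_\tau^2\le2H$ on the block. By (8), its contribution to $E$ is therefore at most

$$C\Big(\frac{F'}H+HG\beta^2(q+F')\Big).$$

The blocks are disjoint, so the values $q$ sum to at most $Q(\ell)$. Altogether,

$$E\le C\Big(\frac FH+HG\beta^2\big(1+F+Q(\ell)\big)\Big).$$

The claim follows from $L/H=\sqrt c$ and $LHG\beta^2=c^{3/2}\gamma$. ∎

### A.5 Combining the bounds, proof of Theorem 2.1

*Proof of Theorem 2.1.* Let $S=D+\alpha LN$. By (7), $F\le S+G$, and $G\le CB$. Lemmas A.2 and A.5 give

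$$S\le CB+C\sqrt c\,\big(S+\gamma Q(\ell)\big).$$

For small $c$ we can absorb $S$ into the left side, so

$$S\le CB+C\sqrt c\,\gamma Q(\ell).\tag{14}$$

Corollary A.4 now yields $Q(x)\le CB+C\sqrt c\,\gamma Q(\ell)$, and the same bound for $Q_\infty(x)$ with singleton classes. Fix $c$ so that $C\sqrt c\le1$ in these two bounds. This proves (2).

Between two resets of its class, the regret accumulated against $k$ equals $\sigma_k/\eta-W_k$, which is less than $\sigma_k/\eta$. Hence

$$R_k\le(N+1)\frac{\sigma_k}\eta\le\frac{\sigma_kG^{3/2}}{c\sqrt\gamma}\,(S+\alpha L).$$

Since $\alpha L\le CB$, inequality (14) gives (3). If $\gamma Q(\ell)\le CB$, it also gives $N\le S/(\alpha L)\le CG\ln(\kappa T)$, as used in Section 3.4. ∎

## B Technical Lemmas

### B.1 For controlling the registers

**Lemma B.1.** *Fix an action, whose index we omit, and a stretch of rounds $[s,t)$ with no reset between the states considered. Let $o$ be the oscillation of $v$ on $[s,t]$.*

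(i) *In each round, $\frac12z_{\tau+1,l}^2-\frac12z_{\tau,l}^2\le z_{\tau,l}\delta_\tau+\frac12\delta_\tau^2-\theta_l|\xi_{\tau,l}|$.*

(ii) *We have $|z_{t,l}-z_{s,l}|\le o$. Consequently $|u_t-u_s|\le o$ and $|\psi_t-\psi_s|\le o/2$.*

(iii) *We have $\sum_{s\le\tau<t}f_\tau\ge\min\{1,|v_t-v_s|^2\}/16$.*

*Proof.* (i) Square the identity $z_{\tau,l}+\delta_\tau=z_{\tau+1,l}+\xi_{\tau,l}$, and use $z_{\tau+1,l}\,\xi_{\tau,l}=\theta_l|\xi_{\tau,l}|$.

(ii) By symmetry, assume $z_{t,l}>z_{s,l}$. Let $\tau$ be the last index in $[s,t)$ with $z_{\tau,l}\le z_{s,l}$. All later values of the register exceed $-\theta_l$, so the slips from round $\tau$ on are nonnegative. Thus

$$z_{t,l}-z_{s,l}\le z_{t,l}-z_{\tau,l}\le v_t-v_\tau\le o.$$

The two consequences follow by averaging over $l$ and using $|z_l|\le\frac12$.

(iii) Let $d=\min\{1,|v_t-v_s|\}$. If $d\le4\theta_L$, then $\theta_L\sum_\tau|\delta_\tau|\ge d^2/4$. Otherwise there is an $l\le L$ with $d/8<\theta_l\le d/4$. This register absorbs a net change of at most $2\theta_l$, so $\sum_\tau|\xi_{\tau,l}|\ge d-2\theta_l\ge d/2$. Multiply by $\theta_l$. ∎

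### B.2 For normalizing weights

**Lemma B.2.** *Let $\omega,\omega'$ be positive vectors with sums $Z,Z'$, and let $m_k=\min\{1,|\ln(\omega'_k/\omega_k)|\}$.*

(i) *For each $k$, $(\sqrt{\omega'_k}-\sqrt{\omega_k})^2\le(\omega_k+\omega'_k)\,m_k^2$.*

(ii) *If $b=\sum_k(\omega_k/Z+\omega'_k/Z')\,m_k\le\frac12$, then $|\ln(Z'/Z)|\le2b$.*

*Proof.* Positive numbers $w,w'$ satisfy $|w'-w|\le\max\{w,w'\}\min\{1,|\ln(w'/w)|\}$. Applying this to the square roots gives (i). Applying it to the coordinates and summing gives

$$1-\mathrm e^{-|\ln(Z'/Z)|}=\frac{|Z'-Z|}{\max\{Z,Z'\}}\le b.$$

Since $-\ln(1-b)\le2b$ for $b\le\frac12$, this proves (ii). ∎
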